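# Repairing Reducible Acyclic Relational Features: How Far Irreducibility Is from Being Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

A level-wise search for relational features cannot simply discard a reducible conjunction, because further literals may make it irreducible. We ask how long such a *repair* can take. We consider connected tree-like features under templates with one mode per predicate and at most $a$ outputs per literal. If a conjunction of $k$ literals can be repaired under a template of depth $d\ge1$, it has a repair with at most $a(k+a)^{d-1}$ variables, and the exponent $d-1$ is optimal for every $d\ge3$. The number of branches needed is bounded by a function of $k$ and $a$ alone, even for recursive templates, and this function must be at least exponential in $k$. Some irreducible features with $n$ literals and depth $O(\log n)$ can be reached only through $\Omega(n)$ consecutive reducible conjunctions. Deciding whether a repair exists is NP-complete for every fixed depth bound $d\ge2$, and takes polynomial time for fixed $k$ and $a$.

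## 1. Introduction

Propositionalization describes relational examples by the truth values of first-order conjunctions, called features. A feature is *reducible* if it is equivalent to a shorter one, and such features are not worth constructing. Level-wise systems (Dehaspe & Toivonen, 1999; Železný & Lavrač, 2006) build features one literal at a time. Kuželka and Železný (2009) pointed out that irreducibility is not monotone in this process: a reducible conjunction may become irreducible as it grows. This was one motivation for their algorithm RelF, which composes acyclic features from finished blocks.

The purpose of this paper is to measure that failure of monotonicity. Call an irreducible feature containing a given conjunction a *repair* of it. The conjunctions without a repair are exactly those that can be pruned without cutting any derivation of an irreducible feature. How far ahead must one look to recognize them? And can long reducible stretches be avoided by ordering the literals well?

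For general clauses, it is known that restricting refinement to reduced clauses can destroy completeness (van der Laag & Nienhuys-Cheng, 1993; Niblett, 1993). Redundant tree patterns are eliminated in the miners of Goethals et al. (2005) and Dries and Nijssen (2012), and Cropper and Cerna (2026) give sufficient conditions for pruning rules with redundant literals. We know of no earlier study of the size of repairs. The only bound we know to follow from earlier work is the size of the largest irreducible feature of a template. This can grow as a tower of exponentials in the depth (cf. Kriegel, 2019), and for recursive templates there need be no largest one.

Section 2 fixes the setting. Theorem 3.6 in Section 3 replaces the tower by a single exponential, and also gives a bound independent of the depth and size of the template. In Section 4, Theorem 4.2 shows that repairs can be exponentially long and that no ordering of literals avoids long reducible stretches. Theorem 4.4 shows that our exponent for the number of variables is exact. Section 5 treats the decision problem, and Section 6 concludes.

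## 2. Features

We use the language bias of Kuželka and Železný (2009), written in tree notation.

**Definition 2.1 (Template)** *A template $\tau$ is a finite set of ground atoms whose arguments are marked as inputs $(+)$ or outputs $(-)$, with at most one input per atom. Its constants are called types. Some strict partial order on types must place the input of each atom before its outputs. If this requirement is dropped, we speak of a recursive template.*

Throughout, each predicate has one mode: it may occur in many atoms, but always with the same marking. We write $a\ge1$ for a bound on the number of outputs of an atom. Atoms without an input are given a dummy input of a new type $\mathit{top}$.

**Definition 2.2 (Feature)** *A tree $x=p(S_1,\dots,S_m)$ consists of a literal with predicate $p$ and, for each of its $m\ge0$ outputs, a finite multiset $S_j$ of trees taking that variable as input. Members of the same $S_j$ are siblings. The tree has type $c$ if $\tau$ has a $p$-atom with input $c$ and outputs $c_1,\dots,c_m$ such that all members of each $S_j$ have type $c_j$. A block is a tree in which none of the multisets, at any depth, is empty. A prefix is a tree of type $\mathit{top}$, and a feature is a prefix which is a block.*

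Thus features are connected, and prefixes are the conjunctions met by a level-wise search that respects the modes. The size $|x|$ is the number of literals. The root has depth $0$, and the depth of a template is the greatest depth of its features. We say that $x$ *contains* $x'$ if $x'$ is obtained from $x$ by deleting subtrees.

**Definition 2.3 (Reducibility)** *We write $p(S_1,\dots,S_m)\preceq p(S'_1,\dots,S'_m)$ if for every $j$ and every $y\in S_j$ there is $y'\in S'_j$ with $y\preceq y'$. Trees with different root predicates are incomparable. If $x\preceq y$, we say that $x$ is below $y$ and $y$ is above $x$. If also $y\preceq x$, we write $x\approx y$. A tree is reducible if one of its subtrees is below a sibling.*

The relation $\preceq$ is H-subsumption. Between features it coincides with $\theta$-subsumption, since with one mode per predicate a substitution must preserve the root and the depths. For blocks, our definition of reducibility is the characterization of H-reducibility in Theorem 3.3(i) of Kuželka and Železný (2009). It can be tested in polynomial time. We use three standard facts, each proved by induction on depth.

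- **(P1)** If $x\preceq y$ and $y$ has type $c$, then so does $x$.
- **(P2)** Deleting a subtree which is below a sibling leaves every remaining subtree equivalent to what it was.
- **(P3)** Equivalent irreducible trees are identical, and an irreducible tree is not below any tree that it properly contains.

**Definition 2.4 (Repair)** *A repair of a prefix $F$ is an irreducible feature containing $F$.*

**Running Example** Take the template

$$\{hasCar(-c),\ hasLoad(+c,-l),\ box(+l),\ tri(+l),\ circ(+l)\}.$$

A prefix is a list of loads, each with a set of attributes. It is irreducible when these sets form an antichain. The prefix with loads $\{box,tri\},\{\},\{\}$ is reducible. Its only repair has loads $\{box,tri\},\{box,circ\},\{tri,circ\}$. A prefix with four loads has no repair.

## 3. Short Repairs

A deep template may force long features merely because every output has to be used. The following measure disregards such forced literals.

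**Definition 3.1 (Branches)** *The number of branches of a block $x=p(S_1,\dots,S_m)$ is $b(x)=1+\sum_j(b(S_j)-1)$, where $b(S)=\sum_{y\in S}b(y)$. A block with one branch is a thread.*

When $a=1$, $b(x)$ is the number of leaves. In general, $b(S_j)\le b(x)\le\prod_j b(S_j)$, and $b(x)\le\sum_j b(S_j)$ if $m\ge1$.

We first thin out a repair level by level, as in the selection method of modal logic (Blackburn et al., 2001). Non-subsumptions pass between levels in the way described through arc graphs by Rorabaugh et al. (2016). Preserving all of them could square the number of literals at each level. The point of the lemma is that each literal need only be kept from lying above fewer than $k$ others.

**Lemma 3.2** *Let $G$ be a repair of a prefix $F$ with $k$ literals and depth at most $h$. Write $G_u$ for the subtree of $G$ at the literal $u$. There are sets $N_i$ of literals of $G$ at depth $i$, with $|N_i|\le(k+a-1)^i$, that have the following property. Let $t_u\preceq G_u$, for $u\in N_h$, be blocks such that $G_u\not\preceq G_v$ implies $t_u\not\preceq t_v$. Then the tree $G'$ formed by $N_0,\dots,N_{h-1}$, with $t_u$ attached in place of each $u\in N_h$, contains a repair of $F$.*

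**Proof** Along with $N_i$ we construct a set $P_i$ of pairs $(u,v)\in N_i^2$ with $G_u\not\preceq G_v$. Let $N_0$ consist of the root, and let $P_0=\emptyset$.

For each $(u,v)\in P_i$ with equal predicates, choose an output $j$ and a literal $s(u,v)$ on output $j$ of $u$ whose subtree is below no subtree on output $j$ of $v$. Let $N_{i+1}$ consist of these literals, one literal on each output of each member of $N_i$, and all literals of $F$ at depth $i+1$. Let $P_{i+1}$ consist of

- the pairs $(s(u,v),v')$, where $v'\in N_{i+1}$ is on the chosen output of $v$;
- the pairs $(u',v')$ of distinct siblings in $N_{i+1}$ with $u'$ in $F$.

Pairs of the second kind are admissible because $G$ is irreducible.

Let $F$ have $k_i$ literals at depth $i$. Each pair ending in the parent of $v'$ produces at most one pair ending in $v'$. Hence, by induction, a member of $N_i$ is the second component of at most $k_1+\dots+k_i$ pairs. Therefore

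$$|N_{i+1}|\le(k_1+\dots+k_i+a)|N_i|+k_{i+1}\le(k+a-1)|N_i|.$$

The tree $G'$ is a block below $G$, so it is a feature by (P1). It contains $F$, because $t_u$ has the same root predicate as $G_u$.

Moreover, $G'_u\not\preceq G'_v$ for all $(u,v)\in P_i$ with $i\le h$. For $i=h$ this is the assumption. For smaller $i$, either the predicates differ or, by downward induction, $s(u,v)$ is a witness. In particular, no subtree of $G'$ rooted at a literal of $F$ is below a sibling.

Now delete subtrees that are below siblings, one at a time, for as long as possible. By (P2), no literal of $F$ is ever deleted. The result is a repair. ∎

At depth $h$ it remains to replace several arbitrary blocks by small ones simultaneously. We use a rank function adapted from the one that Kriegel (2019) introduced for the description logic $\mathcal{EL}$.

**Definition 3.3 (Rank and Width)** *For a block $x$, let ${\downarrow}x$ be the poset of equivalence classes of blocks below $x$, and let ${\downarrow}S=\bigcup_{y\in S}{\downarrow}y$. The rank of $x=p(S_1,\dots,S_m)$ is $\rho(x)=\sum_j(|{\downarrow}S_j|-1)$. The width $\omega(x)$ is the largest number of elements of equal rank in ${\downarrow}x$. Similarly, $\omega(S)$ is the largest number of nonempty downsets of equal cardinality in ${\downarrow}S$.*

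By Definition 2.3, ${\downarrow}x$ is the product over $j$ of the posets of nonempty downsets of ${\downarrow}S_j$. So ${\downarrow}x$ is finite, $\rho$ is strictly increasing, and $\omega(x)\ge\prod_j\omega(S_j)$.

**Lemma 3.4** *For any blocks $G_1,\dots,G_n$ there are irreducible blocks $t_u\preceq G_u$ with $\omega(t_u)\le n$ such that $G_u\not\preceq G_v$ implies $t_u\not\preceq t_v$.*

**Proof** We identify each class with its irreducible representative and assign the $t_u$ in rounds $i=0,1,\dots$. In round $i$, let $V$ be the set of unassigned indices. They will all satisfy $\rho(G_u)\ge i$.

For $Y\subseteq V$, let $\Gamma(Y)$ be the set of elements of rank $i$ in $\bigcup_{u\in Y}{\downarrow}G_u$. Choose $Z\subseteq V$ maximizing $|Z|-|\Gamma(Z)|$. Comparison with $\emptyset$ gives $|\Gamma(Z)|\le n$. Comparison with $Z\cup Y$ gives $|\Gamma(Y)\setminus\Gamma(Z)|\ge|Y|$ for all $Y\subseteq V\setminus Z$.

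By Hall's marriage theorem, we can choose distinct $t_u\in\Gamma(\{u\})\setminus\Gamma(Z)$ for all $u\in V\setminus Z$. For $u\in Z$ with $\rho(G_u)=i$, take $t_u\approx G_u$. The other indices pass to the next round. The process ends because ranks are finite.

Suppose $u$ is assigned in round $i$. Then $\rho(t_u)=i$, and $u$ belonged to $Z$ in every earlier round. Hence $\omega(t_u)\le n$.

Let $G_u\not\preceq G_v$. If $t_u\approx G_u$, then $t_u\not\preceq t_v$ because $t_v\preceq G_v$. Otherwise $t_u$ came from Hall's theorem, and there are three cases. If $v$ was assigned earlier, then $t_v$ has smaller rank. If $v\in V\setminus Z$, then $t_v$ is a different element of the same rank. If $v\in Z$, then $t_u\not\preceq G_v$. In each case $t_u\not\preceq t_v$. ∎

**Lemma 3.5** *If $x$ is an irreducible block with $\omega(x)\le n$, where $n\ge2$, then $b(x)\le(2\log_2n)^5$.*

**Proof** By the threads of $x=p(S_1,\dots,S_m)$ we mean the threads below $x$. They are the minimal elements of ${\downarrow}x$, and they arise by choosing one thread in each ${\downarrow}S_j$ independently. By induction, an irreducible block with only one thread equals that thread.

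*First, the irreducible blocks having exactly two given threads form a chain, and each has two branches.* Indeed, one output $S_j$, determined by the given threads, carries two threads $\sigma_1,\sigma_2$, and every other output carries one. By induction on depth, the possible members of $S_j$ are $\sigma_1$, $\sigma_2$ and a chain of two-branch blocks above both. So $S_j$ is either $\{\sigma_1,\sigma_2\}$ or a single block of that chain. This proves the claim.

*Next, $b(x)\le\omega(x)^4$.* We use induction on depth. It suffices to prove $b(S)\le\omega(S)^4$ for each $S=S_j$. Let $Q$ be a largest antichain of ${\downarrow}S$, and let $q=|Q|$. Then $|S|\le q$ and $\omega(y)\le q$ for all $y\in S$. Removing any $\lfloor q/2\rfloor$ elements of $Q$ from the downset generated by $Q$ leaves a nonempty downset. Thus

$$b(S)\le q^5,\qquad \omega(S)\ge\binom q{\lfloor q/2\rfloor}.\tag{1}$$

This settles $q=1$. It also settles $q\ge4$, where the binomial coefficient is at least $q(q-1)/2\ge q^{5/4}$.

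Let $q\in\{2,3\}$. If every member of $S$ has at most two threads, then $b(S)\le6<2^4\le\omega(S)^4$. Otherwise some $y\in S$ has exactly three threads, since threads form an antichain. As $3$ is prime, they differ on a single output of $y$. Merging two of them on that output gives a block below $y$ whose downset consists of itself and those two threads. These three downsets and the set of all three threads show that $\omega(S)\ge4$. So $b(S)\le3^5<4^4\le\omega(S)^4$, and the induction is complete.

Finally, let $q_j$ be the value of $q$ for $S_j$. For $q\ge2$, the binomial coefficient in (1) is at least $2^{q/2}$. Hence the numbers $q_j\ge2$ sum to at most $2\log_2n$. If there are none, $b(x)=1$. Otherwise

$$b(x)\le\sum_{j:\,q_j\ge2}q_j^5\le(2\log_2n)^5.\qquad∎$$

**Theorem 3.6** *Let $F$ be a prefix with $k$ literals which has a repair.*

*(i) If the template has depth $d\ge1$, then $F$ has a repair with at most $(k+a)^d$ literals and at most $a(k+a)^{d-1}$ variables.*

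*(ii) If $F$ has depth at most $h$, where $h\ge1$, then under any template, recursive or not, $F$ has a repair with at most $(k+a)^h\,(2h\log_2(k+a))^5$ branches.*

**Proof** In Lemma 3.2 we have $|N_0|+\dots+|N_i|\le(k+a)^i$.

(i) Apply that lemma with $h=d$ and $t_u=G_u$. Every variable is an output of a literal at depth less than $d$.

(ii) Apply it with the blocks $t_u$ given by Lemma 3.4. By Lemma 3.5, each has at most $(2h\log_2(k+a))^5$ branches. The number $b(G')$ is at most $\sum_ub(t_u)$ plus the number of leaves at depth less than $h$. Deleting subtrees does not increase it. ∎

Since we may take $h=k$, part (ii) gives a bound in terms of $k$ and $a$ alone.

## 4. Long Repairs

Our lower bounds use only predicates $\mathit{root}(-)$ and $r(+,-)$ and unary predicates called *labels*, so $a=1$. We write trees as nested sets. A label has height $0$. An $r$-literal whose subtrees $y_1,\dots,y_m$ have height $t$ is written $\{y_1,\dots,y_m\}$ and has height $t+1$. We allow $m=0$. In a prefix, the outermost braces stand for $\mathit{root}$.

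For a nested set $Y$ without empty sets, let $\tau(Y)$ be the following template. It has a type $[y]$ for each distinct set $y$ occurring in $Y$. Its atoms are $\mathit{root}(-[Y])$, $r(+[y],-[z])$ for sets $z\in y$, and $\ell(+[y])$ for labels $\ell\in y$. The prefixes of $\tau(Y)$ are exactly the nested sets below $Y$.

Both constructions rest on trees that can be escaped in only one way, an instance of homomorphism duality (Nešetřil & Tardif, 2000). The difficulty is to make a small prefix force such trees.

For the first construction, take labels $\alpha,\beta,\delta$ and put

$$A_0=\alpha,\quad B_0=\beta,\quad A_1=\{\alpha,\delta\},\quad B_1=\{\beta,\delta\},$$

$$A_{t+1}=\{A_t,\{B_{t-1}\}\},\qquad B_{t+1}=\{B_t,\{A_{t-1}\}\}.$$

Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers. Then $A_t$ has depth $t$, $f_{t+2}$ branches and $f_{t+4}-2$ literals.

**Lemma 4.1** *Let $t\ge1$ and $x\preceq B_t$. Then $x\not\preceq A_t$ if and only if $\{B_{t-1}\}\preceq x$. The same holds with $A$ and $B$ exchanged. Consequently $A_t$ and $B_t$ are incomparable and irreducible.*

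**Proof** The case $t=1$ is clear. For $t=2$, the members of $x$ are subsets of $\{\beta,\delta\}$ or of $\{\alpha\}$. Among these, only $B_1$ is contained in neither $\{\alpha,\delta\}$ nor $\{\beta\}$.

Let $t\ge3$ and $z\in x$. We show that $z$ is below neither $A_{t-1}$ nor $\{B_{t-2}\}$ exactly when $B_{t-1}\preceq z$. If $z\preceq\{A_{t-2}\}$, then $z\preceq A_{t-1}$. Both conditions then fail, since $B_{t-1}\not\preceq A_{t-1}$ by induction.

Otherwise $z\preceq B_{t-1}$. By induction, $z\not\preceq A_{t-1}$ if and only if $z$ has a member above $B_{t-2}$. Each member of $z$ is below $B_{t-2}$ or below $\{A_{t-3}\}\preceq A_{t-2}$. So, by induction again, $z\not\preceq\{B_{t-2}\}$ if and only if $z$ has a member above $\{A_{t-3}\}$. Together these two conditions say that $B_{t-1}\preceq z$.

Taking $x=B_t$ and using symmetry shows that $A_t$ and $B_t$ are incomparable. The two members of $A_{t+1}$ are incomparable as well: $\{B_{t-1}\}\not\preceq A_t$ by the first claim, and $A_t\not\preceq\{B_{t-1}\}$ because $\{B_{t-1}\}\preceq B_t$. Irreducibility follows by induction. ∎

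**Theorem 4.2** *Let $t\ge3$, and consider the template $\tau(A_t)$, which has $O(t)$ atoms.*

*(i) Some prefix with $2t+1$ literals has $A_t$ as its only repair.*

*(ii) Every irreducible tree properly contained in $A_t$ misses at least $f_{t-2}>|A_t|/21$ literals. Hence, in every level-wise derivation of $A_t$, the last $f_{t-2}-1$ conjunctions before $A_t$ are all reducible.*

**Proof** (i) Let $F_1=A_1$ and $F_{s+1}=\{F_s,\{\}\}$. Then $|F_t|=2t+1$, and $A_t$ is a repair of $F_t$. In an arbitrary repair, let $X_s$ be the subtree grown from $F_s$. Every subtree of height $s$ is below $A_s$ or below $B_s$. As these are incomparable, $A_s\preceq X_s$ implies $X_s\approx A_s$.

Clearly $A_1\preceq X_1$. Suppose $X_s\approx A_s$ and $s<t$. The sibling grown from $\{\}$ is not below $A_s$. It is therefore below $B_s$, and by Lemma 4.1 it is above $\{B_{s-1}\}$. Hence $A_{s+1}\preceq X_{s+1}$. By induction and (P3), $X_t=A_t$.

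(ii) We use induction on $t$; the statement for $B_t$ is symmetric. For $t=3,4$ the bound is $1$. Let $t\ge5$, and let $X$ be irreducible and properly contained in $A_t$. Let $X_s$ be what remains of $A_s$ in the chain $A_t\ni A_{t-1}\ni\cdots$.

If one of $A_{t-1},A_{t-2},A_{t-3}$ or of their three siblings is deleted entirely, then at least $1+|B_{t-4}|=f_t-1\ge f_{t-2}$ literals are missing. Assume this does not happen.

If $X_s=A_s$ for some $t-3\le s<t$, its sibling is intact by Lemma 4.1 and (P3), so $X_{s+1}=A_{s+1}$. Since $X\ne A_t$, none of $X_{t-1},X_{t-2},X_{t-3}$ is intact.

No member of $X_{t-2}$ is therefore above $A_{t-3}$. For $X_{t-3}$ this follows from (P3), and its sibling is below $B_{t-3}$. Lemma 4.1 gives $X_{t-2}\preceq B_{t-2}$. The sibling of $X_{t-2}$ is below $\{B_{t-3}\}\preceq B_{t-2}$. Hence $X_{t-1}\preceq\{B_{t-2}\}$.

As $X$ is irreducible, the copy of $B_{t-2}$ in the sibling of $X_{t-1}$ cannot be intact. By induction, at least $f_{t-4}$ literals are missing from it, and at least $f_{t-3}$ are missing from $X_{t-1}$. The total is at least $f_{t-2}$.

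Finally, $|A_t|<f_{t+4}=13f_{t-2}+8f_{t-3}\le21f_{t-2}$. ∎

The second construction keeps the depth fixed. Let $s\ge1$, and take the labels $L=\{1,\dots,s\}\times\{0,1\}$. Order the words $w\in\{0,1\}^s$ lexicographically, and put $C_w=\{(i,w_i):i\le s\}$. Let $M_w$ consist of the *masks*

$$\{(j,w_j):j<i\}\ \cup\ \{(i,1)\}\ \cup\ \{(j,0),(j,1):j>i\},$$

one for each $i$ with $w_i=0$. The masks in $M_w$ are pairwise incomparable. Looking at the first position where two words differ gives the following facts.

- **(M1)** $C_v$ lies in some mask of $M_w$ if and only if $v>w$. Every mask contains some $C_v$.
- **(M2)** If $v<w$, every mask of $M_w$ lies in a mask of $M_v$.

For nonempty $D\subseteq L$, define $D^1=D$ and $D^{t+1}=\{(L\setminus\{\ell\})^t:\ell\in D\}$. For every nested set $x$ of height $t\ge1$ over $L$,

$$x\text{ is below no member of }D^{t+1}\iff D^t\preceq x.\tag{2}$$

For $t=1$ this is immediate. For $t>1$, induction shows that $x\not\preceq(L\setminus\{\ell\})^t$ exactly when $x$ has a member above $(L\setminus\{\ell\})^{t-1}$. Requiring this for all $\ell\in D$ gives (2). A similar induction shows that $D^t\preceq E^t$ if and only if $D\subseteq E$, so each $D^t$ is irreducible.

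Now put

$$U^1_w=C_w,\qquad U^{t+1}_w=\{U^t_v:v<w\}\cup\{D^t:D\in M_w\}.$$

**Lemma 4.3** *For all $t\ge1$ and all $w$ the following hold.*

*(i) $U_w^t\preceq(C_w)^t$.*

*(ii) A tree $x\preceq U^t_w$ is below no member of $U^{t+1}_w$ if and only if $U^t_w\preceq x$.*

*(iii) If $v<w$, there is $D\in M_v$ such that $D^t$ is below no member of $U_w^{t+1}$.*

*(iv) The trees $U^t_w$ are pairwise incomparable and irreducible.*

**Proof** (i) The case $t=1$ is trivial. By induction and (M1), each member of $U^{t+1}_w$ is below some $E^t$ with $C_w\not\subseteq E$. It is thus below $(L\setminus\{\ell\})^t$ for some $\ell\in C_w$.

(ii) By (M1), $C_w$ lies in no member of $U^2_w$. A proper subset of $C_w$ lies in some $C_v$ with $v\ne w$, and hence in a member of $U^2_w$. This proves the case $t=1$.

For the inductive step let $x\preceq U^{t+1}_w$. For $D\in M_w$, (2) shows that $x\not\preceq D^{t+1}$ exactly when $x$ has a member above $D^t$.

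Now fix $v<w$. By (i), (M1) and (M2), every member of $U_w^{t+1}$ other than $U_v^t$ is below a member of $U_v^{t+1}$. So a member of $x$ witnessing $x\not\preceq U_v^{t+1}$ must be below $U^t_v$. By induction, $x\not\preceq U_v^{t+1}$ exactly when $x$ has a member above $U_v^t$. Taken over all $D$ and $v$, these conditions say that $U^{t+1}_w\preceq x$.

(iii) Take $D\in M_v$ containing $C_w$. Then $U^t_w\preceq D^t$ by (i). By (ii), $U_w^t$ is below no member of $U_w^{t+1}$, so neither is $D^t$.

(iv) Let $v<w$. Then $U^t_w\not\preceq U^t_v$ by (ii). Also $U^t_v\not\preceq U^t_w$, directly for $t=1$ and by (iii) for $t>1$.

For irreducibility of $U_w^{t+1}$, it remains to compare $U^t_v$ with $D^t$ for $D\in M_w$. By (M2), $D^t$ is below a member of $U^{t+1}_v$, so $U^t_v\not\preceq D^t$ by (ii). By (M1) and (i), $D^t$ is above $U^t_u$ for some $u>w$, so $D^t\not\preceq U^t_v$. ∎

**Theorem 4.4** *Fix $d\ge3$. For infinitely many $k$ there are a template of depth $d$, with $a=1$ and $O(k^2)$ atoms, and a prefix with $k$ literals which has exactly one repair. Both the number of variables and the number of branches of this repair are*

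$$\Omega\big(k^{d-1}/(\log k)^{(d-1)^2}\big).$$

**Proof** Let $Y=\{U_w^{d-1}:w\in\{0,1\}^s\}$, and use the template $\tau(Y)$. Let $F=\{F_w:w\in\{0,1\}^s\}$, where $F_w=\{D^{d-2}:D\in M_w\}$. By Lemma 4.3(iv), $Y$ is a repair of $F$.

In an arbitrary repair, let $X_w$ be the subtree grown from $F_w$. We show $X_w\approx U_w^{d-1}$ by induction on $w$.

The template forces $X_w\preceq U^{d-1}_u$ for some $u$. Lemma 4.3(iii) excludes $u>w$. For $v<w$, irreducibility and the induction hypothesis give $X_w\not\preceq U^{d-1}_v$. Hence $u=w$. By (2), also $X_w\not\preceq D^{d-1}$ for every $D\in M_w$. So $X_w$ is below no member of $U^d_w$, and Lemma 4.3(ii) gives $X_w\approx U_w^{d-1}$. By (P3), the repair is $Y$.

Put $n=2^s$. Since $|D^t|\le2(2s)^t$, we have

$$n\le k\le1+n+n(2s)^{d-1}.$$

Hence $n=\Omega(k/(\log k)^{d-1})$. The template has $O(n^2)$ atoms. Each sequence $w_1>\dots>w_{d-1}$ leads to a separate subtree of height $1$ in $Y$, with its own variable and its own leaves. There are $\binom n{d-1}$ such sequences. ∎

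So the exponent $d-1$ for variables in Theorem 3.6(i) is exact. The exponent $h$ in Theorem 3.6(ii) cannot be lowered below $h-1$.

## 5. Algorithm

We now consider the pruning test itself: given a template and a prefix, decide whether a repair exists.

**Theorem 5.1** *(i) For every fixed $d\ge2$, the problem is NP-complete on templates of depth at most $d$, even if $a=1$.*

*(ii) On non-recursive templates of arbitrary depth it is in NEXPTIME.*

*(iii) On recursive templates it is decidable. For fixed $k$ and $a$ it is solvable in polynomial time, whether or not the template is recursive.*

**Proof** The upper bounds in (i) and (ii) follow by guessing a repair of the size given in Theorem 3.6(i), together with its typing and the embedding of the prefix.

For hardness, take a CNF formula with at least one clause. As labels, use the clauses $c$, the propositional literals $\lambda$, the pairs $(x,c)$ of a variable and a clause, and new symbols $z_{\lambda,e}$. For $\lambda\in\{x,\neg x\}$, put

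$$V_x=\{(x,c):c\text{ a clause}\},\qquad R_\lambda=\{\lambda\}\cup\{c:\lambda\in c\},\qquad O_\lambda=V_x\cup R_\lambda.$$

For $e\in R_\lambda$, call $Z_{\lambda,e}=(O_\lambda\setminus\{e\})\cup\{z_{\lambda,e}\}$ a *blocker*. Let $Y$ consist of all sets $O_\lambda$ and all blockers. The template $\tau(Y)$ has depth $2$. Let $F$ consist of all sets $V_x$, all sets $\{c\}$ and all blockers.

Suppose $F$ has a repair. The sets grown from $V_x$ and from $\{c\}$ lie in no blocker, so each lies in some $O_\lambda$. The set grown from $V_x$ must then be all of $O_x$ or all of $O_{\neg x}$. Declare the corresponding literal false. The set grown from $\{c\}$ lies in some $O_\lambda$ with $\lambda\in c$, and irreducibility prevents $\lambda$ from being false. So the formula is satisfied.

Conversely, take a satisfying assignment. Grow $V_x$ into $O_\lambda$ for the false literal $\lambda$ of $x$. Grow $\{c\}$ into $R_\lambda\cup\{(x,c)\}$ for a true literal $\lambda\in c$ with variable $x$. Each blocker has a private label, and no blocker contains a whole set $R_\lambda$. Two sets other than blockers either contain different propositional literals, or come from different clauses and contain different pairs $(x,c)$. So the sets form an antichain, and we have a repair.

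(iii) Let $h=k$, and let $B$ be the bound in Theorem 3.6(ii). The *profile* of a list of typed blocks $x_1,\dots,x_n$ records their types and the relation $\{(i,j):x_i\preceq x_j\}$. Starting from the empty collection, derive profiles with $n\le B$ by the following step until nothing new appears.

1. Choose an atom of $\tau$ as the root of each $x_i$.
2. For each predicate $p$ used and each of its outputs $j$, choose a profile already derived.
3. Distribute the entries of that profile among the $j$-th outputs of the roots with predicate $p$. Each such output must receive at least one entry, and only entries of its own type.
4. Compute the resulting profile from Definition 2.3.

Every derived profile is realized by blocks. Conversely, every list with at most $B$ branches in total has its profile derived. This follows by induction on depth, because $b(S_j)\le b(x)$.

Now enumerate the typed trees containing $F$ that have depth at most $h$, at most $(k+a)^h$ literals, and no unused output above depth $h$. For each, try every derived profile that fits the root predicates and types of its literals at depth $h$, if there are any. (For this purpose we also store the root atoms with each profile.) The profile determines $\preceq$ on all higher levels. Accept if no subtree rooted at a literal of $F$ is below a sibling.

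If the procedure accepts, (P2) yields a repair. If a repair exists, the tree $G'$ from the proof of Theorem 3.6(ii) makes it accept. For fixed $k$ and $a$, there are polynomially many profiles, derivation steps and trees. ∎

## 6. Conclusions

We have measured the non-monotonicity of irreducibility for connected tree-like features with one mode per predicate. At fixed depth $d\ge3$ and fixed $a$, repairing a conjunction of $k$ literals can take $k^{d-1-o(1)}$ variables and never takes more than $O(k^{d-1})$. The number of branches needed has a bound that does not depend on the depth or size of the template. Whatever the order of literals, a level-wise search may have to spend a constant fraction of a derivation on reducible conjunctions. Its exact pruning test is NP-complete already at depth two, whereas the corresponding test in block-wise construction takes polynomial time.

Two gaps remain. For fixed $a$, the worst-case number of branches lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. For non-recursive templates of unbounded depth, we know only that the pruning test is NP-hard and in NEXPTIME.
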